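\documentclass[10pt, onecolumn, journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}

\newcommand{\bvec}[1]{\mathbf{#1}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\zeroset}{\mathcal{C}_0}
\newcommand{\smallset}{\mathcal{C}_S}
\newcommand{\largeset}{\mathcal{C}_L}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}
\title{A Short Proof of the Steady State MSD Formula for the $l_0$ Norm Constrained Recursive Least Squares Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mukhopadhyay, Das and Chakraborty obtained a closed form for the steady state mean square deviation (MSD) of the $l_0$ norm constrained recursive least squares (RLS) algorithm, under the customary modelling assumptions. This paper gives a short proof of their formula under the same assumptions. Writing a tap as its mean plus a multiple of a standardized variable splits the update into two uncoupled contractions, whose form is the same for large, small and zero taps. The proof needs one identity, the triangle inequality and the root of a quadratic. It also shows that the MSD has a limit, which the earlier derivations take for granted on the zero taps.
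\end{abstract}

\section{Introduction}
Many impulse responses met in practice, echo paths for instance~\cite{duttweiler}, have only a few significant coefficients. An adaptive filter can profit from this by pulling its taps towards zero. In the least mean squares (LMS) family, ZA-LMS~\cite{chen2009} derives the pull from an $l_1$ penalty, and $l_0$ LMS~\cite{gu2009} derives it from a continuous substitute for the $l_0$ norm. Least squares counterparts include SPARLS~\cite{babadi} and the regularized RLS of Eksioglu and Tanc~\cite{eksioglu}, of which $l_0$ RLS is an instance.

The pull is nonlinear, and this complicates the mean square analysis. Shi and Shi~\cite{shi} analyzed ZA-LMS. Su, Jin, Gu and Wang~\cite{su} analyzed $l_0$ LMS by sorting the taps into three classes and treating the zero taps as Gaussian. Mukhopadhyay, Das and Chakraborty~\cite{mdc} carried that method over to $l_0$ RLS, and their main result is a formula for the steady state MSD. The same authors later gave a more direct derivation~\cite{dmc}, which omits the transient analysis and retains a term neglected in~\cite{mdc}. It is the shortest earlier derivation known to us. The studies~\cite{chen2016,gao} concern the transient behaviour of $l_1$ penalized filters.

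Both~\cite{mdc} and~\cite{dmc} first prove a theorem on the mean, class by class. They then expand the correlation matrix of the deviation, evaluate two moments of the attraction term on each class, and insert the mean into the resulting second moment recursions. On the zero taps, they assume that a limit exists and solve for it. The present work follows the \emph{standard deviation} of a tap in place of its second moment. A constant pull does not affect a standard deviation, so the mean is never inserted anywhere, and large and small taps need not be told apart. The sign of a zero tap does not depend on its amplitude, so its update is affine in the standard deviation, and the triangle inequality gives convergence. One computation then covers all taps. The model, the formula and the quadratic equation for the zero taps are those of~\cite{mdc}, after~\cite{su}. The bias--variance split and the contraction estimate are textbook tools. Our contribution is their use to shorten the proof.

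\section{Preliminaries}
The unknown system $\bvec{s}\in\mathbb{R}^N$ has $K$ nonzero entries. It is observed through $y_n=\bvec{s}^T\bvec{x}_n+\nu_n$, where $\bvec{x}_n$ holds the $N$ latest input samples and $\nu_n$ is noise. Fix $0<\lambda<1$, $\kappa\ge0$ and $\beta>0$. The $l_0$ RLS estimate of $\bvec{s}$ obeys~\cite{eksioglu,mdc}
\begin{align}
\label{eq:algorithm}
\bvec{w}_n=\bvec{w}_{n-1}+\bvec{k}_n(y_n-\bvec{w}_{n-1}^T\bvec{x}_n)+\kappa\bvec{P}_n\bvec{g}(\bvec{w}_{n-1}).
\end{align}
Here
\begin{align*}
\bvec{P}_n^{-1}=\bvec{\Phi}_n=\sum_{m=0}^n\lambda^{n-m}\bvec{x}_m\bvec{x}_m^T,\qquad
\bvec{k}_n=\frac{\bvec{P}_{n-1}\bvec{x}_n}{\lambda+\bvec{x}_n^T\bvec{P}_{n-1}\bvec{x}_n}=\bvec{P}_n\bvec{x}_n,
\end{align*}
and $\bvec{g}$ applies to each entry the function
\begin{align*}
g(w)=\begin{cases}\beta^2w-\beta\sgn w,&|w|\le1/\beta,\\ 0,&|w|>1/\beta,\end{cases}
\end{align*}
with $g(0)=0$. The interval $|w|\le1/\beta$ is the attraction range. The deviation is $\bvec{h}_n=\bvec{w}_n-\bvec{s}$, and the MSD is $D_n=\sum_k\expect h_{k,n}^2$.

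\section{Modelling and assumptions}
\label{sec:model}
As in~\cite{su,mdc}, the zero, small and large taps are indexed by
\begin{align*}
\zeroset=\{k:s_k=0\},\qquad\smallset=\{k:0<|s_k|\le1/\beta\},\qquad\largeset=\{k:|s_k|>1/\beta\}.
\end{align*}
The hypotheses of~\cite{mdc}, with their original labels, are these.
\begin{enumerate}[label=\textbf{A.\arabic*}]
\item The input is white and centred, with power $P_x$. The noise is centred, has power $P_\nu$, and is independent of the input.
\item Input vectors at different times are independent.
\item $\lambda$ is so near $1$ that $\bvec{\Phi}_n$ may be replaced by its mean for large $n$.
\item $\beta^2\kappa(1-\lambda)\ll P_x$.
\item The zero taps are Gaussian.
\item A nonzero tap has the sign of $s_k$.
\item The large taps lie outside the attraction range, and all others lie inside it.
\end{enumerate}
These are prescriptions for computing moments. They cannot all hold literally, since a nondegenerate Gaussian variable is not confined to an interval. The following rules record how~\cite[Sec.~IV and Apps.~B, C]{mdc} applies them. We make no further approximation.
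\begin{enumerate}[label=\textbf{R.\arabic*}]
\item (From A.1 and A.2.) The $k$th entry $u_{k,n}$ of $\bvec{k}_n\nu_n$ is centred, and is uncorrelated with the tap value entering step $n$ and with the sign of that value. Its variance is $P_\nu p_n^2$, where $p_n^2$ is the mean square of an entry of $\bvec{k}_n$.
\item (From A.3.) $\bvec{\Phi}_n$ is replaced by $P_x\frac{1-\lambda^{n+1}}{1-\lambda}\bvec{I}$. In computing $p_n$, the denominator of $\bvec{k}_n$ is replaced by $\lambda$, so that
\begin{align*}
p_n^2=\frac{(1-\lambda)^2}{\lambda^2(1-\lambda^n)^2P_x}\ \longrightarrow\ p_\infty^2=\frac{(1-\lambda)^2}{\lambda^2P_x}.
\end{align*}
Only the convergence of $p_n$ will matter, and not the value of the limit.
\item (From A.4, A.6 and A.7.) By A.6 and A.7, $g(s_k+h)$ equals $0$ on $\largeset$, $g(s_k)+\beta^2h$ on $\smallset$, and $-\beta\sgn h+\beta^2h$ on $\zeroset$. By A.4 the term $\beta^2h$ is dropped. This leaves $g(s_k)$ on a nonzero tap and $-\beta\sgn h$ on a zero tap.
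\item (From A.5.) A zero tap enters step $n$ with the value $(\expect h_{k,n-1}^2)^{1/2}Z$ and the sign $\sgn Z$, where $Z$ is standard Gaussian.
\end{enumerate}
The theorem of~\cite{mdc} is an exact statement about this model, and we prove it in that sense. Neither~\cite{mdc,dmc} nor this paper bounds the difference between the model and the unapproximated recursion~\eqref{eq:algorithm}.

\section{Performance analysis}
\subsection{Evolution of the deviation}
Since $\bvec{I}-\bvec{k}_n\bvec{x}_n^T=\bvec{P}_n(\bvec{\Phi}_n-\bvec{x}_n\bvec{x}_n^T)=\lambda\bvec{P}_n\bvec{\Phi}_{n-1}$, subtracting $\bvec{s}$ from~\eqref{eq:algorithm} gives
\begin{align*}
\bvec{h}_n=\lambda\bvec{P}_n\bvec{\Phi}_{n-1}\bvec{h}_{n-1}+\kappa\bvec{P}_n\bvec{g}(\bvec{w}_{n-1})+\bvec{k}_n\nu_n.
\end{align*}
Under the rules of Section~\ref{sec:model}, its $k$th entry reads
\begin{align}
\label{eq:model}
h_{k,n}=\eta_nH+\rho_ng(s_k)-t_n\sgn H+u_{k,n}.
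\end{align}
The entering value $H$ is $h_{k,n-1}$ on a nonzero tap and is given by R.4 on a zero tap. The coefficients are
\begin{align}
\label{eq:coefficients}
\eta_n=\lambda\frac{1-\lambda^n}{1-\lambda^{n+1}},\qquad
\rho_n=\frac{\kappa}{P_x}\,\frac{1-\lambda}{1-\lambda^{n+1}}=\frac{\kappa}{P_x}(1-\eta_n),\qquad
t_n=\begin{cases}\beta\rho_n,&k\in\zeroset,\\0,&k\notin\zeroset.\end{cases}
\end{align}
Thus $0\le\eta_n\le\lambda$, $\eta_n\to\lambda$, and $\beta\rho_n\to\theta:=\beta\kappa(1-\lambda)/P_x$.

\subsection{Mean and mean square convergence analysis}
Put\footnote{In~\cite{mdc} the sum defining $G(s)$ is printed over $\zeroset$, where it vanishes. The derivation there uses the sum over $\smallset$, as does~\cite{dmc}.}
\begin{align*}
\sigma^2=P_\nu p_\infty^2,\qquad\delta=1-\lambda^2,\qquad a=\lambda\sqrt{2/\pi},\qquad b_k=\frac{\kappa}{P_x}g(s_k),\qquad G(s)=\sum_{k\in\smallset}g^2(s_k).
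\end{align*}
For $t\ge0$, the equation
\begin{align}
\label{eq:quadratic}
\omega^2=\lambda^2\omega^2-2at\omega+t^2+\sigma^2
\end{align}
has exactly one nonnegative root, namely
\begin{align}
\label{eq:root}
\omega(t)=\frac{\sqrt{(a^2+\delta)t^2+\delta\sigma^2}-at}{\delta}.
\end{align}
Formula~\eqref{eq:msd} below is Theorem~4.3 of~\cite{mdc}.

\begin{thm}
\label{thm:main}
Let the model~\eqref{eq:model} be started at any time, from any state with finite second moments. Then
\begin{align}
\label{eq:pertap}
\expect h_{k,n}\to b_k,\qquad
\operatorname{Var}h_{k,n}\to\begin{cases}\omega(\theta)^2,&k\in\zeroset,\\ \omega(0)^2,&k\notin\zeroset.\end{cases}
\end{align}
Consequently $D_n$ converges, and its limit is
\begin{align}
\label{eq:msd}
D_\infty=\frac{NP_\nu p_\infty^2}{1-\lambda^2}+\beta_1\theta^2-\beta_2\theta\sqrt{\theta^2+\beta_3},
\end{align}
where
\begin{align*}
\beta_1&=\frac{N-K}{1-\lambda^2}+\frac{G(s)}{\beta^2(1-\lambda)^2}+\frac{4\lambda^2(N-K)}{\pi(1-\lambda^2)^2},\\
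\beta_2&=\frac{4\lambda(N-K)}{\sqrt{2\pi}(1-\lambda^2)^2}\sqrt{\frac{2\lambda^2}{\pi}+1-\lambda^2},\qquad
\beta_3=\frac{P_\nu p_\infty^2}{\frac{2\lambda^2}{\pi(1-\lambda^2)}+1}.
\end{align*}
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The two corollaries below are not used in that proof. The first shows that the argument also covers the finer model of~\cite{dmc}.

\begin{cor}
\label{cor:fine}
Suppose that the term $\beta^2h$ is kept in R.3, and that $\kappa\beta^2<P_x$. Then~\eqref{eq:pertap} holds unchanged on $\largeset$. On $\smallset\cup\zeroset$ it holds with the same $\theta$ and $\sigma$, once $b_k$ is replaced by $b_k'=\kappa g(s_k)/(P_x-\kappa\beta^2)$ and $\lambda$ is replaced by $\lambda'=\lambda+\beta\theta$ in $a$, $\delta$ and~\eqref{eq:quadratic}.
\end{cor}
\begin{proof}
On these taps the coefficient of $H$ in~\eqref{eq:model} becomes $\eta_n'=\eta_n+\beta^2\rho_n$, and $1-\eta_n'=(1-\eta_n)(1-\kappa\beta^2/P_x)$. Hence $0\le\eta_n'\le\lambda'<1$, $\eta_n'\to\lambda'$ and $\rho_ng(s_k)=(1-\eta_n')b_k'$. The proof of~\eqref{eq:pertap} uses no other property of $\eta_n$ or $b_k$.
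\end{proof}

The same proof applies when the coefficients~\eqref{eq:coefficients} are frozen at their limits, as in~\cite{dmc}. With the value $p_\infty^2=(1-\lambda)^2/P_x$ used there, summing squared bias and variance over the taps gives~\cite[Thm.~2]{dmc}. The second corollary recovers the best gain over conventional RLS, which~\cite[Cor.~4.3]{mdc} obtains by minimizing~\eqref{eq:msd} and letting $\beta\to\infty$.

\begin{cor}
Let $\sigma>0$, and let $D_{\mathrm{RLS}}=N\sigma^2/\delta$ be the value of~\eqref{eq:msd} at $\kappa=0$. Then
\begin{align*}
\frac{D_\infty}{D_{\mathrm{RLS}}}\ge\frac{\delta+a^2K/N}{\delta+a^2},
\end{align*}
with equality if $\smallset$ is empty and $\theta=a\sigma/\sqrt{a^2+\delta}$.
\end{cor}
\begin{proof}
Equation~\eqref{eq:quadratic} can be written $(a^2+\delta)\omega^2=\sigma^2+(t-a\omega)^2$. So $\omega(\theta)^2\ge\sigma^2/(a^2+\delta)$, with equality at the stated $\theta$. Insert this in $D_\infty=\sum_kb_k^2+K\sigma^2/\delta+(N-K)\omega(\theta)^2$, which follows from~\eqref{eq:pertap}, and note that $b_k=0$ outside $\smallset$.
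\end{proof}

\section{Conclusion}
In the model of~\cite{mdc}, the attraction shifts the mean of a nonzero tap and alters the standard deviation of a zero tap. Mean and standard deviation evolve separately, each by a contraction with factor at most $\lambda$. This yields both the existence and the value of the steady state MSD. Since the formula is unchanged, we refer to~\cite{mdc} for its comparison with simulations.

\appendices
\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Fix $k$, and let $m_n$ and $r_n$ be the mean and standard deviation of $h_{k,n}$. A zero tap has $m_n=0$ after one step, because all terms of~\eqref{eq:model} are centred for such a tap. From the second step on, every tap therefore enters as $H=m_{n-1}+r_{n-1}Z$ with $\expect Z=0$ and $\expect Z^2=1$. On a zero tap, $Z$ is the Gaussian variable of R.4. (On a nonzero tap with $r_{n-1}=0$, take any such $Z$ independent of $u_{k,n}$.) Since $\rho_ng(s_k)=(1-\eta_n)b_k$, equation~\eqref{eq:model} becomes
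\begin{align*}
h_{k,n}=\underbrace{b_k+\eta_n(m_{n-1}-b_k)}_{\text{constant}}
+\underbrace{\eta_nr_{n-1}Z-t_n\sgn Z+u_{k,n}}_{\text{centred}}.
\end{align*}
The constant part is $m_n$, so $m_n\to b_k$. The centred part gives $r_n=F_n(r_{n-1})$, where
\begin{align*}
F_n(r):=\big\|\eta_nrZ-t_n\sgn Z+u_{k,n}\big\|_{L^2}
=\Big(\eta_n^2r^2-2\sqrt{2/\pi}\,\eta_nt_nr+t_n^2+P_\nu p_n^2\Big)^{1/2}.
\end{align*}
Here $\|X\|_{L^2}=(\expect X^2)^{1/2}$. The equality uses R.1 and the fact that whenever $t_n\ne0$, $Z$ is Gaussian and $\expect|Z|=\sqrt{2/\pi}$.

Let $\omega=\omega(\lim t_n)$. The first form of $F_n$ and the triangle inequality show that $F_n$ is $\lambda$-Lipschitz. The second form and~\eqref{eq:quadratic} show that $\epsilon_n:=|F_n(\omega)-\omega|\to0$. Hence
\begin{align*}
|r_n-\omega|\le\lambda|r_{n-1}-\omega|+\epsilon_n.
\end{align*}
Iterating from time $j$ gives $\limsup_n|r_n-\omega|\le\sup_{n>j}\epsilon_n/(1-\lambda)$, which tends to $0$ as $j\to\infty$. This proves~\eqref{eq:pertap}.

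Summing over the taps, $D_n\to\sum_kb_k^2+K\omega(0)^2+(N-K)\omega(\theta)^2$. By definition, $\sum_kb_k^2=\theta^2G(s)/(\beta^2(1-\lambda)^2)$ and $\delta\sigma^2=(a^2+\delta)\beta_3$. Squaring~\eqref{eq:root} therefore gives
\begin{align*}
\omega(t)^2=\frac{\sigma^2}{\delta}+\Big(\frac1\delta+\frac{2a^2}{\delta^2}\Big)t^2-\frac{2a\sqrt{a^2+\delta}}{\delta^2}\,t\sqrt{t^2+\beta_3}.
\end{align*}
As $2a^2=4\lambda^2/\pi$ and $2a=4\lambda/\sqrt{2\pi}$, the limit of $D_n$ is~\eqref{eq:msd}.\qed

\begin{thebibliography}{11}
\bibitem{duttweiler} D.~L. Duttweiler, ``Proportionate normalized least-mean-squares adaptation in echo cancelers,'' \emph{IEEE Trans. Speech Audio Process.}, vol.~8, no.~5, pp.~508--518, 2000.
\bibitem{chen2009} Y.~Chen, Y.~Gu, and A.~O. Hero, ``Sparse LMS for system identification,'' in \emph{Proc. IEEE ICASSP}, 2009, pp.~3125--3128.
\bibitem{gu2009} Y.~Gu, J.~Jin, and S.~Mei, ``$l_0$ norm constraint LMS algorithm for sparse system identification,'' \emph{IEEE Signal Process. Lett.}, vol.~16, no.~9, pp.~774--777, 2009.
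\bibitem{babadi} B.~Babadi, N.~Kalouptsidis, and V.~Tarokh, ``SPARLS: The sparse RLS algorithm,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~8, pp.~4013--4025, 2010.
\bibitem{eksioglu} E.~M. Eksioglu and A.~K. Tanc, ``RLS algorithm with convex regularization,'' \emph{IEEE Signal Process. Lett.}, vol.~18, no.~8, pp.~470--473, 2011.
\bibitem{shi} K.~Shi and P.~Shi, ``Convergence analysis of sparse LMS algorithms with $l_1$-norm penalty based on white input signal,'' \emph{Signal Process.}, vol.~90, no.~12, pp.~3289--3293, 2010.
\bibitem{su} G.~Su, J.~Jin, Y.~Gu, and J.~Wang, ``Performance analysis of $l_0$ norm constraint least mean square algorithm,'' \emph{IEEE Trans. Signal Process.}, vol.~60, no.~5, pp.~2223--2235, 2012.
\bibitem{mdc} S.~Mukhopadhyay, B.~K. Das, and M.~Chakraborty, ``Performance analysis of $l_0$ norm constrained recursive least squares algorithm,'' arXiv:1602.03283, 2016.
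\bibitem{dmc} B.~K. Das, S.~Mukhopadhyay, and M.~Chakraborty, ``Convergence analysis of $l_0$-RLS adaptive filter,'' arXiv:1710.09259, 2017.
\bibitem{chen2016} J.~Chen, C.~Richard, Y.~Song, and D.~Brie, ``Transient performance analysis of zero-attracting LMS,'' \emph{IEEE Signal Process. Lett.}, vol.~23, no.~12, pp.~1786--1790, 2016.
\bibitem{gao} W.~Gao, J.~Chen, C.~Richard, W.~Shi, and Q.~Zhang, ``Transient performance analysis of the $\ell_1$-RLS,'' arXiv:2109.06749, 2021.
\end{thebibliography}
\end{document}
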